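# Policy learning with arbitrarily many actions: Shortlists and the value of knowing the behavior policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimism makes offline policy learning possible when only the optimal policy $\pi^*$ has overlap. With $T$ records, $K$ actions and a policy class of Natarajan dimension $d_N$, the known suboptimality bound is of order $\sqrt{d_N\log(TK)}\,V(\pi^*)$, where $V$ is an inverse-propensity standard error. Without uniform overlap, however, nothing limits $K$. We ask what the bound becomes when $K$ is enormous or infinite.

The answer depends on how much of the behavior policy is known. We assume i.i.d. contexts and bounded rewards, allow adaptively collected data, and ignore powers of $\log T$ here. If the behavior policies are known as functions, $\sqrt{d_N}\,V(\pi^*)$ is attainable. If they are known only at the logged contexts, the rate is $\sqrt{d_N}\,V(\pi^*)+d_{DS}/T$, where $d_{DS}$ is the Daniely–Shalev-Shwartz dimension. If only the propensity of each logged action is known, it is $\sqrt{d_{DS}}\,V(\pi^*)$. All three rates are minimax optimal for every policy class that leaves some action unused. Our learners may return a rule outside the class. Staying inside adds $d_G/T$, where $d_G$ is the graph dimension, and this term cannot be dropped in general. We also sharpen the generalized empirical Bernstein inequality for batched data with large $K$, and show that for adaptive data it has no useful $K$-free version, even when $d_G=1$.

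## 1 Introduction

Policy learning turns past records into a rule that assigns an action to each individual. In a clinical trial, the action is one of a few treatments. In recommendation it may be a ranked slate, and in text generation a whole message. Even the logarithm of the number of actions can then rival the sample size.

We consider records $\{(X_t,A_t,Y_t)\}_{t=1}^T$ of contexts, actions and rewards, of two kinds.

(a) **Batched data**, for which one behavior policy is used throughout.

(b) **Adaptively collected data**, for which the behavior policy may respond to earlier records.

Classical guarantees require every propensity to exceed some $\eta>0$. This forces $K\le1/\eta$, so a factor $\log K$ is of little concern. Jin, Ren, Yang and Wang (2022) removed that requirement. They prove a confidence bound of width about $\sqrt{d_N\log(TK)}\,V(\pi)$, uniformly over the policy class. Maximizing the lower confidence bound (LCB) then costs at most twice the width at $\pi^*$.

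In their bound, an action that is hardly ever explored no longer inflates the variance, but it is still counted in $K$. This raises a question that uniform overlap had kept out of sight:

> *What is the right multiplier of $V(\pi^*)$ when the number of actions is unrestricted?*

### 1.1 Shortlisted pessimism

Deleting $\log K$ from the existing results makes them false (Section 3.1). We therefore proceed in stages. We first build, for every context, a shortlist of at most $T^3$ actions that usually contains the optimal one. We then build a small finite set of candidate rules, one of which nearly copies $\pi^*$. Pessimism is applied only to these candidates.

The cost of the shortlist depends on what a "known behavior policy" means. Table 1 shows that three common meanings give three different rates.

| What the learner knows | $\mathbb E\,V(\pi^*)^2\le v^2$ | Propensity of $\pi^*$ at least $C_*$ |
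|---|---|---|
| Level 3: the functions $e_t(\cdot,\cdot)$ | $\sqrt{d_N}\,v$ | $\sqrt{d_N/(C_*T)}$ |
| Level 2: the vectors $e_t(X_t,\cdot)$ | $\sqrt{d_N}\,v+d_{DS}/T$ | $\sqrt{d_N/(C_*T)}+d_{DS}/T$ |
| Level 1: the numbers $e_t(X_t,A_t)$ | $\sqrt{d_{DS}}\,v$ | $\sqrt{d_N/(C_*T)}+d_{DS}/(C_*T)$ |

*Table 1. Minimax suboptimality, capped at 1 and up to a factor $O(\log^2T)$, for every class that leaves an action unused (Theorem 5.3). Here $v\ge\sqrt{2/T}$, $C_*\le1/2$, and the output need not lie in the class.*

Jin et al. assume Level 3, and their algorithm uses Level 2. Zhan et al. (2021) work at Level 1.

### 1.2 Preview of results

(i) For batched data, we prove a uniform confidence bound of width $\sqrt{d_N}\,V(\pi)+d_G/T$, up to logarithms (Theorem 4.1). Since $d_G=O(d_N\log K)$, the number of actions moves to a second-order term that does not involve overlap.

(ii) For adaptive data, no estimator satisfies such a bound in general (Proposition 3.2). We nevertheless obtain $K$-free, data-dependent suboptimality bounds at all three levels, with no lower bound assumed on any propensity (Theorem 5.1).

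(iii) We prove matching lower bounds for every class that leaves an action unused. For such a class and fixed $C_*\le1/2$, learning is possible at Level 3 exactly when $d_N<\infty$, and at Levels 1 and 2 exactly when $d_{DS}<\infty$.

## 2 Background

### 2.1 The data and what is known about them

To avoid measurability issues, the context set $\mathcal X$ and the action set $\mathcal A$ are countable. We write $K=|\mathcal A|\le\infty$ and assume $T\ge5$.

At round $t$, the context $X_t$ is drawn from an unknown $P_X$, independently of the history $\mathcal H_t$. The action is drawn from $e_t(X_t,\cdot)$, where the function $e_t$ is determined by $\mathcal H_t$. The reward $Y_t\in[0,1]$ has a conditional law that depends only on $(X_t,A_t)$, with mean $\mu(X_t,A_t)$. Batched data is the case $e_t\equiv e$.

Conditioning on future contexts does not change the conditional law of $(A_t,Y_t)$. We use this fact repeatedly.

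A learner knows the policy class $\Pi\subseteq\mathcal A^{\mathcal X}$, the records, and the information in one row of Table 1. It returns a map $\hat\pi:\mathcal X\to\mathcal A$, and is *proper* if always $\hat\pi\in\Pi$.

### 2.2 Suboptimality and overlap

Let $Q(\pi)=\mathbb E\,\mu(X,\pi(X))$, let $\pi^*$ maximize $Q$ over $\Pi$, and put $\mathcal L(\hat\pi)=Q(\pi^*)-Q(\hat\pi)$. With the convention $1/0=\infty$, define
$$p_t(\pi)=e_t(X_t,\pi(X_t)),\qquad V(\pi)=\frac1T\Big(\sum_{t=1}^T\frac1{p_t(\pi)}\Big)^{1/2}\ge T^{-1/2}.$$
The width of Jin et al. is a maximum of three terms, one of which is $V$.

Two finer measures stay informative when some $p_t(\pi)$ vanish:
$$\Delta_\pi(r)=\inf_{\gamma>0}\frac1T\Big\{\sum_t\min\Big(1,\frac{\gamma}{p_t(\pi)}\Big)+\frac r\gamma\Big\},\qquad
W_\pi(r)=\inf_{\gamma>0}\frac1T\Big\{\#\{t:p_t(\pi)<\gamma\}+\frac r\gamma\Big\}.$$
Both are nondecreasing in $r$, and multiplying $r$ by $c\ge1$ multiplies them by at most $c$. The definitions give
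$$\min(1,r/T)\le W_\pi(r)\le\Delta_\pi(r)\le2\sqrt r\,V(\pi),\qquad \Delta_\pi(r)\ge\min\big(1,\sqrt{r/T}\big).\tag{1}$$
They also give, for every set $J$ of rounds,
$$\sum_{t\in J}p_t(\pi)\le r\quad\Longrightarrow\quad|J|\le T\,W_\pi(r).\tag{2}$$
In particular, at most $TW_\pi(1)$ rounds have $p_t(\pi)<1/T$.

### 2.3 Three measures of complexity

Consider the patterns of actions that $\Pi$ produces on $m$ contexts. Each dimension below is the largest $m$ for which some $m$ contexts have the stated property.

- **Natarajan dimension $d_N$.** The patterns contain a product of $m$ two-element sets.
- **DS dimension $d_{DS}$.** The patterns contain a *pseudo-cube*. This is a finite nonempty set in which every pattern has, for each coordinate, a neighbor that differs from it in that coordinate alone.
- **Graph dimension $d_G$.** For some fixed pattern $f$, every subset of the $m$ contexts is the exact set on which some policy agrees with $f$.

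We assume $d_N\ge1$ and write $\lesssim$ for inequality up to a universal constant. It is known that $d_N\le d_{DS}\le d_G\lesssim d_N\log K$ (Ben-David et al., 1995; Daniely and Shalev-Shwartz, 2014).

Both gaps can be large. Brukhim et al. (2022) construct a class with $d_N=1$ and $d_{DS}=\infty$. For linear scoring rules in dimension $d$, one has $d_{DS}=O(d)$, while $d_G$ can be of order $d\log K$ (Daniely and Shalev-Shwartz, 2014).

For $\delta\in(0,1)$, set
$$\ell_N=d_N\log^3T+\log(1/\delta),\qquad\ell_{DS}=d_{DS}\log^2T+\log(1/\delta).$$

We use three standard facts.

**(F1)** A class on $m$ contexts, with at most $k$ possible actions at each and Natarajan dimension at most $d$, has at most $(mk^2)^d$ members (Natarajan, 1989).

**(F2)** For a family of sets of VC dimension at most $d$, where $d\ge1$, and $n\le T$ i.i.d. points, with probability at least $1-e^{-u}$ every set $B$ in the family has $P(B)\le2\hat P(B)+O((d\log T+u)/n)$ (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma).

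**(F3)** For an adapted sequence $\xi_t\in[0,1]$, with probability at least $1-e^{-u}$,
$$\sum_t\mathbb E[\xi_t\mid\text{past}]\le2\sum_t\xi_t+2u.$$
Indeed, $e^{-\xi}\le1-\xi/2$ makes $\exp\sum_t(\mathbb E[\xi_t\mid\text{past}]/2-\xi_t)$ a supermartingale.

### 2.4 Related work

*Policy learning.* Guarantees under uniform overlap include Kitagawa and Tetenov (2018) for batched data and Zhan et al. (2021) for adaptive data. Jin et al. (2022) is our starting point. Later estimators sharpen the dependence on overlap (Gabbianelli et al., 2024; Sakhi et al., 2024; Ryu et al., 2025), with complexity measured by $\log|\Pi|$ or a divergence from a prior. Wan et al. (2026) treat general risk functionals. Our last step uses the logarithmic smoothing of Sakhi et al. Restricting attention to actions proposed by the behavior policy is a familiar device (Fujimoto et al., 2019; Schweisthal et al., 2026). Our lower bounds identify when such access is statistically necessary.

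*Multiclass classification.* Daniely and Shalev-Shwartz (2014) showed that proper learning can fail with many labels. Brukhim et al. (2022) proved that $d_{DS}$ characterizes learnability, and that $d_N$ suffices once a short list of labels is given. Pabbaraju (2026), building on Hanneke et al. (2026), obtained linear dependence on $d_{DS}$.

The closest work in technique is Cohen et al. (2025), who show that $d_N$ governs the leading term in agnostic classification. We borrow their architecture: a finite cover, a list built by multiplicative weights, and compression within the list. Their labels are i.i.d. and fully observed. Here the action of $\pi^*$ is revealed with an adaptively chosen, arbitrarily small probability, and the learner cannot tell when it has been revealed. This changes both the analysis and the answer. At Level 1, for instance, $d_{DS}$ can enter the leading term.

## 3 Shortlisted pessimistic learning

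### 3.1 Why are many actions difficult?

The first obstacle is already present for batched data. Part (i) below adapts the example of Daniely and Shalev-Shwartz (2014).

**Proposition 3.1.**

(i) For every $m\ge1$ there is a class with $K=2^m+1$, $d_N=d_{DS}=1$ and $d_G\le m$ with the following property. Every proper Level 3 learner has $\mathbb E\mathcal L(\hat\pi)\gtrsim\min(1,m/T)$ on some batched instance with $p_t(\pi^*)\equiv1$.

(ii) Let $\Pi$ be any class with $d_G\ge3$. Suppose that on every batched instance a Level 3 estimator satisfies, with probability at least $0.9$,
$$|\hat Q(\pi)-Q(\pi)|\le\beta V(\pi)+\eta\quad\text{for all }\pi\in\Pi.$$
Then $\beta/\sqrt T+\eta\gtrsim\min(1,d_G/T)$.

*Proof.* Take a context $x_0$, together with $m$ disjoint pairs of other contexts and a pattern $f$ on all of them. Let $B$ contain one uniformly chosen context from each pair. Spread mass $q=\min(1,m/(8T))$ evenly over $B$ and put the rest on $x_0$. The behavior policy always plays $f$, and $Y=\mathbf 1\{A=f(X)\}$. On average at most $m/8$ pairs appear in the data. In the other pairs, the choices remain uniform given the data.

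(i) Let $f\equiv\star$. For each possible $B$, let $\pi_B$ play $\star$ on $B\cup\{x_0\}$ and an action named $B$ elsewhere. Any action other than $\star$ identifies the policy, so there is no two-dimensional pseudo-cube. Also $d_G\le\log_2|\Pi|=m$. A proper learner gets each unseen pair wrong with probability $1/2$, at cost $q/m$. Its expected suboptimality is thus at least $7q/16$.

(ii) Use $2m+1$ graph-shattered contexts with witness $f$, where $m=\min(\lfloor(d_G-1)/2\rfloor,8T)$. Obtain $B'$ from $B$ by redrawing the choices in the unseen pairs. Then $B'$ and $B$ have the same joint law with the data, so the assumed bound holds for both with probability at least $0.8$.

With probability at least $3/4$, at least half of the pairs are unseen. Hence $|B'\setminus B|\ge m/4$ with probability at least $3/8$. Take a policy that agrees with $f$ exactly on $B\cup\{x_0\}$. It has $V=T^{-1/2}$, value $1$ under $B$, and on this event value at most $1-q/4$ under $B'$. The two events intersect, so $2(\beta/\sqrt T+\eta)\ge q/4$. ∎

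The second obstacle comes from adaptivity alone. It uses labels that encode a history, as in Raman et al. (2024).

**Proposition 3.2.** For every $T$ there are a finite class with $d_G=1$ and two adaptive instances, sharing $P_X$ and the behavior policy, with the following property. For any estimator, on one of the two instances, with probability at least $1/2$ some $\pi\in\Pi$ has
$$V(\pi)=T^{-1/2}\quad\text{and}\quad|\hat Q(\pi)-Q(\pi)|\ge1/4.$$

*Proof.* Let $P_X$ be uniform on $2T$ contexts. For each sequence $\sigma$ of distinct contexts, let $\pi_\sigma$ play the action $(\sigma_1,\dots,\sigma_i)$ at $\sigma_i$, and a private action $\dagger_\sigma$ elsewhere.

For any two contexts, a policy's action at one of them determines its action at the other. A private action identifies the policy, and a longer prefix determines a shorter one. Hence $d_G=1$.

The behavior policy lists the distinct contexts in order of first appearance and plays the prefix ending at the current context. If $\sigma$ is the final list, then $p_t(\pi_\sigma)=1$ for every $t$.

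Give all prefixes reward $0$. Give all private actions reward $0$ in one instance and $1$ in the other. The data have the same law in both, but $Q(\pi_\sigma)$ is $0$ in the first and at least $1/2$ in the second. ∎

The relevant propensities in both proofs equal 1. The conclusions therefore also apply to the three-term width of Jin et al.

### 3.2 Two tools

A *shortlist* assigns a set $S(x)\subseteq\mathcal A$ to each context. A sample of pairs $(x,a)$ is *admissible* if a single policy in $\Pi$ agrees with all of them and each has $a\in S(x)$. The next lemma assembles known results. Appendix A gives a proof and credits.

**Lemma 3.3 (compression).** There are an integer $k_S$ and a map $\rho_S$ from finite sequences of pairs to policies with the following property. From every admissible sample of at most $T$ pairs, one can choose a sequence of at most $k_S$ pairs whose image under $\rho_S$ agrees with the whole sample. Moreover:

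- if $S\equiv\mathcal A$, then $k_S\lesssim d_{DS}\log T$;
- if $|S(x)|\le T^3$ for all $x$, then $k_S\lesssim d_N\log^2T$.

For a block $\mathcal T$ of $n$ consecutive rounds, define
$$\hat Q_\gamma(g)=\frac1{n\gamma}\sum_{t\in\mathcal T}\log\Big(1+\gamma\,\frac{\mathbf 1\{A_t=g(X_t)\}\,Y_t}{e_t(X_t,A_t)}\Big),\qquad Q_n(g)=\frac1n\sum_{t\in\mathcal T}\mu(X_t,g(X_t)).$$

**Lemma 3.4 (smoothing).** Condition on all contexts and on the rounds before $\mathcal T$. For fixed $g$ and $\gamma,u>0$, with probability at least $1-2e^{-u}$,
$$-\frac1n\sum_{t\in\mathcal T}\min\Big(1,\frac\gamma{p_t(g)}\Big)-\frac u{n\gamma}\ \le\ \hat Q_\gamma(g)-Q_n(g)\ \le\ \frac u{n\gamma}.$$

*Proof.* Write the $t$-th logarithm as $\log(1+Z_t)$, and put $\mu_t=\mu(X_t,g(X_t))$ and $p=p_t(g)$. Given the past, $\mathbb E[1+Z_t]\le e^{\gamma\mu_t}$. Since $Z_t\le\gamma/p$,
$$\mathbb E\frac1{1+Z_t}\le1-\gamma\mu_t\frac p{p+\gamma}\le\exp\{-\gamma\mu_t+\gamma\min(1,\gamma/p)\}.$$
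This also holds when $p=0$. Apply Markov's inequality to the two resulting supermartingales. ∎

### 3.3 The algorithm

Split the rounds into consecutive blocks $\mathcal T_1,\dots,\mathcal T_5$ of size $n=\lfloor T/5\rfloor$.

At Level 3, set
$$S(x)=\{a:e_t(x,a)\ge1/T\text{ for some }t\in\mathcal T_1\}$$
and go to Step 3. Otherwise, put $L_t=\{A_t\}$ at Level 1 and $L_t=\{a:e_t(X_t,a)\ge1/T\}$ at Level 2. In both cases $|L_t|\le T$.

1. **Rough candidates.** Let $\mathcal F$ consist of the images under $\rho_{\mathcal A}$ of all sequences of at most $k_{\mathcal A}$ pairs $(X_t,a)$ with $t\in\mathcal T_1$ and $a\in L_t$.

2. **Shortlist.** Give each $f\in\mathcal F$ weight 1. At each $t\in\mathcal T_2$, let $S_t(x)$ contain the actions $a$ for which $\{f:f(x)=a\}$ holds at least a fraction $T^{-2}$ of the current weight. Then double the weight of every $f$ with $f(X_t)\in L_t\setminus S_t(X_t)$. Finally, set $S=\bigcup_{t\in\mathcal T_2}S_t$.

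3. **Final candidates.** Let $\mathcal G$ consist of the images under $\rho_S$ of all sequences of at most $k_S$ pairs $(X_t,a)$ with $t\in\mathcal T_3$ and $a\in S(X_t)$.

4. **Projection (optional).** To make the learner proper, replace each $g\in\mathcal G$ by a member of $\Pi$ that disagrees with it on the fewest rounds of $\mathcal T_4$.

5. **Pessimism.** Let $\Gamma=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$ and $u=\log(20|\mathcal G||\Gamma|/\delta)$. Using $\mathcal T_5$, return the $g\in\mathcal G$ that maximizes
$$\max_{\gamma\in\Gamma}\Big\{\hat Q_\gamma(g)-\frac u{n\gamma}\Big\}.$$

At every level $|S(x)|\le T^3$. Counting sequences gives
$$\log|\mathcal F|\lesssim d_{DS}\log^2T,\qquad\log|\mathcal G|\lesssim d_N\log^3T.\tag{3}$$
The algorithm takes no overlap parameter.

## 4 Batched data

For batched data, pessimism over the whole class still works, and the shortlist is needed only in the proof. Use all $T$ rounds as one block. If $V(\pi)\le1$, set
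$$\hat Q(\pi)=\min\{1,\hat Q_{\gamma(\pi)}(\pi)\},\qquad\gamma(\pi)=\frac{\sqrt{\ell_N}}{T\,V(\pi)}.$$
Otherwise set $\hat Q(\pi)=0$. This estimator uses Level 2 information.

**Theorem 4.1.** For batched data, with probability at least $1-\delta$,
$$|\hat Q(\pi)-Q(\pi)|\le c\Big\{\sqrt{\ell_N}\,V(\pi)+\frac{d_G\log T}T\Big\}\quad\text{for all }\pi\in\Pi,$$
where $c$ is universal. On this event, any maximizer of $\hat Q(\pi)-c\sqrt{\ell_N}\,V(\pi)$ over $\Pi$ has
$$\mathcal L(\hat\pi)\le2c\Big\{\sqrt{\ell_N}\,V(\pi^*)+\frac{d_G\log T}T\Big\}.$$

Proposition 3.1(ii) shows that a width of order $\min(1,d_G/T)$ is unavoidable for every class with $d_G\ge3$.

*Proof.* The bound is trivial if $V(\pi)>1$, or if $\ell_N$ exceeds a small constant times $T$. Assume neither holds. Let $S(x)=\{a:e(x,a)\ge T^{-2}\}$, listed in a fixed order. Then $V(\pi)\le1$ forces $\pi(X_t)\in S(X_t)$ for every $t$.

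A *code* is a sequence of at most $k_S$ entries $(t,j)$ with $t\le T$ and $j\le T^2$. The entry stands for $X_t$ paired with the $j$-th action of $S(X_t)$, or with a default action if there is none. Through $\rho_S$, each code defines a policy $g$ that depends only on the contexts it names. There are $e^{O(\ell_N)}$ codes, and each names at most $k_S\le T/2$ rounds.

Take a union bound over codes. With probability at least $1-\delta$, every such $g$ satisfies the following.

- If $V(g)\le1$, then $|\hat Q(g)-Q_T(g)|\lesssim\sqrt{\ell_N}\,V(g)$. This is Lemma 3.4.
- $|Q_T(g)-Q(g)|\lesssim k_S/T+\sqrt{\ell_N/T}$. This is Hoeffding's inequality on the unnamed rounds.
- Every $\pi\in\Pi$ that agrees with $g$ on the unnamed rounds has $P_X(\pi\ne g)\lesssim(d_G\log T+\ell_N)/T$. This is (F2), because the sets $\{\pi\ne g\}$ have VC dimension at most $d_G$.

By Lemma 3.3, each $\pi$ with $V(\pi)\le1$ agrees with some such $g$ at all logged contexts. Then $\hat Q(\pi)=\hat Q(g)$ and $V(\pi)=V(g)$, while $|Q(\pi)-Q(g)|\le P_X(\pi\ne g)$. Adding the three bounds and using $V\ge T^{-1/2}$ proves the first claim.

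For the second, compare the LCBs of $\hat\pi$ and $\pi^*$. The additive term is common to all policies, so it does not affect the maximizer. ∎

## 5 Adaptively collected data

### 5.1 Data-dependent upper bounds

By Proposition 3.2, Theorem 4.1 does not extend to adaptive data. Its consequence for learning does.

**Theorem 5.1.** Fix $\pi\in\Pi$ and any behavior policy, adaptive or not. Assume that the dimensions in the relevant bound are finite. With probability at least $1-\delta$, the algorithm without Step 4 satisfies
$$Q(\pi)-Q(\hat\pi)\lesssim\Delta_\pi(\ell_N)+\begin{cases}0&\text{at Level 3},\\ \ell_{DS}/T&\text{at Level 2},\\ W_\pi(\ell_{DS})&\text{at Level 1}.\end{cases}$$
With Step 4, the learner is proper and each bound increases by $O(d_G\log T/T)$.

*Proof.* We drop $\pi$ from $p_t$, $\Delta$ and $W$. By (1), we may assume $\ell_N\le T$, and also $\ell_{DS}\le T$ at Levels 1 and 2. Below we use a bounded number of high-probability events, some obtained by union bounds. Each is assigned a fixed fraction of $\delta$, which affects only constants.

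Define
$$\varepsilon_1=W(\ell_{DS}),\qquad\varepsilon_2=W(1)+\ell_{DS}/T,\qquad\varepsilon_3=W(1)+\ell_N/T.$$
We first show that at Level $j$,
$$P_X\big(\pi(X)\notin S(X)\big)\lesssim\varepsilon_j.\tag{4}$$

At Level 3, apply (F3) to $\mathbf 1\{p_t<1/T\}$ over $\mathcal T_1$. Each conditional mean is at least $P_X(\pi\notin S)$, and the observed sum is at most $TW(1)$. This gives (4).

At Levels 1 and 2, call round $t$ *revealing* if $\pi(X_t)\in L_t$.

*Some rough candidate is close to $\pi$.* For each sequence $I$ of at most $k_{\mathcal A}$ rounds of $\mathcal T_1$, let
$$f_I=\rho_{\mathcal A}\big((X_i,\pi(X_i))_{i\in I}\big),\qquad J_I=\{t\in\mathcal T_1:f_I(X_t)\ne\pi(X_t)\}.$$
There are $e^{O(\ell_{DS})}$ such sequences. The set $\mathcal F$ may depend on the adaptively chosen actions, but the family $\{f_I\}$ depends only on the contexts.

Apply Lemma 3.3 to the revealing rounds of $\mathcal T_1$. It gives a sequence $I^*$ of revealing rounds such that $J_{I^*}$ contains no revealing round. In particular, $f^*=f_{I^*}$ lies in $\mathcal F$. We choose $I^*$ by a fixed rule from the first block.

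At Level 2, all rounds in $J_{I^*}$ have $p_t<1/T$, so $|J_{I^*}|\le TW(1)$. At Level 1, condition on the contexts and apply (F3) to $\mathbf 1\{t\in J_I,\ A_t=\pi(X_t)\}$, for all $I$ at once. For $I^*$ the observed sum is zero, so $\sum_{t\in J_{I^*}}p_t\lesssim\ell_{DS}$. By (2), $|J_{I^*}|\lesssim T\varepsilon_j$ at both levels.

Next, for each $I$, condition on the contexts named by $I$ and apply (F3) to the other contexts of $\mathcal T_1$. A union bound gives
$$nP_X(f_I\ne\pi)\le2|J_I|+k_{\mathcal A}+O(\ell_{DS})\quad\text{for all }I.$$
Hence
$$P_X(f^*\ne\pi)\lesssim\varepsilon_j.\tag{5}$$

*The shortlist covers $\pi$.* In each round of Step 2, the doubled policies hold at most a fraction $|L_t|T^{-2}\le1/T$ of the weight. The total weight therefore never exceeds $e|\mathcal F|$. So on every sample path, no policy is doubled more than $\log_2(e|\mathcal F|)\lesssim\ell_{DS}$ times.

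Let
$$J=\{t\in\mathcal T_2:f^*(X_t)=\pi(X_t)\notin S_t(X_t)\}.$$
Each revealing round in $J$ doubles $f^*$, so $J$ has $O(\ell_{DS})$ revealing rounds.

At Level 2, this gives $|J|\le TW(1)+O(\ell_{DS})$. At Level 1, the event $t\in J$ is determined by $\mathcal H_t$ and $X_t$. Applying (F3) given the contexts shows that $\sum_{t\in J}p_t\lesssim\ell_{DS}$. By (2), $|J|\lesssim T\varepsilon_j$ at both levels.

Apply (F3) once more, now over the randomness of the contexts. Since $S_t\subseteq S$,
$$nP_X(f^*=\pi\notin S)\le\sum_{t\in\mathcal T_2}P_X(f^*=\pi\notin S_t)\le2|J|+O(\ell_{DS}).$$
Together with (5), this proves (4).

*Some final candidate is close to $\pi$.* Condition on the first two blocks, which fixes $S$. For each sequence $I$ of at most $k_S$ rounds of $\mathcal T_3$, let $g_I=\rho_S((X_i,\pi(X_i))_{i\in I})$.

By Lemma 3.3, some $g^*=g_I$ lies in $\mathcal G$ and agrees with $\pi$ at every round of $\mathcal T_3$ with $\pi(X_t)\in S(X_t)$. Apply (F3) to $\mathbf 1\{g_I(X_t)\ne\pi(X_t)\in S(X_t)\}$ over the rounds not named by $I$, with a union bound over $I$. This gives $P_X(g^*\ne\pi\in S)\lesssim\ell_N/T$, and therefore
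$$\varepsilon:=P_X(g^*\ne\pi)\lesssim\varepsilon_j+\ell_N/T.\tag{6}$$

*Projection.* Suppose that Step 4 replaces $g^*$ by $\bar g$. Because $\pi\in\Pi$, the empirical disagreement of $\bar g$ with $g^*$ is at most that of $\pi$ with $g^*$. By Hoeffding's inequality, the latter is at most $\varepsilon+O(\sqrt{\ell_N/T})$. Applying (F2) to the sets $\{\pi'\ne g^*\}$, $\pi'\in\Pi$, we get
$$P_X(\bar g\ne\pi)\lesssim\varepsilon+\sqrt{\ell_N/T}+d_G\log T/T.$$
In this case, rename $\bar g$ as $g^*$ and this probability as $\varepsilon$.

*Pessimism.* Condition on the first four blocks. By (3), $u\lesssim\ell_N$. Hoeffding's inequality gives $|Q_n(g)-Q(g)|\le\sqrt{u/n}$ for all $g\in\mathcal G$. It also shows that $g^*$ and $\pi$ disagree on at most a fraction $\varepsilon+\sqrt{u/n}$ of $\mathcal T_5$.

Apply Lemma 3.4 to all of $\mathcal G\times\Gamma$. Its upper bound and the choice of $\hat\pi$ give
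$$Q_n(\hat\pi)\ge\hat Q_\gamma(g^*)-\frac u{n\gamma}\quad\text{for every }\gamma\in\Gamma.$$
Its lower bound, together with $Q(g^*)\ge Q(\pi)-\varepsilon$, then yields
$$Q(\pi)-Q(\hat\pi)\le2\varepsilon+3\sqrt{\frac un}+\min_{\gamma\in\Gamma}\frac1n\Big\{\sum_{t=1}^T\min\Big(1,\frac\gamma{p_t}\Big)+\frac{2u}\gamma\Big\}.$$

For $\gamma\notin[1/T,1]$, the expression defining $\Delta(\ell_N)$ is at least 1. Inside that interval, rounding to $\Gamma$ costs a factor of at most 2. So the last term is $O(\Delta(\ell_N))$, unless $\Delta(\ell_N)\ge1$ and there is nothing to prove. By (1), the terms $W(1)$, $\ell_N/T$ and $\sqrt{u/n}$ are also $O(\Delta(\ell_N))$. Substituting the bound on $\varepsilon$ completes the proof. ∎

### 5.2 Explicit rates

**Corollary 5.2.** In the setting of Theorem 5.1, with probability at least $1-\delta$, the algorithm without Step 4 satisfies
$$\mathcal L(\hat\pi)\lesssim\begin{cases}\sqrt{\ell_N}\,V(\pi^*)&\text{at Level 3},\\ \sqrt{\ell_N}\,V(\pi^*)+\ell_{DS}/T&\text{at Level 2},\\ \sqrt{\ell_N+\ell_{DS}}\;V(\pi^*)&\text{at Level 1}.\end{cases}$$
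If $p_t(\pi^*)\ge C_*$ for all $t$, then $V(\pi^*)\le(C_*T)^{-1/2}$, and at Level 1 we also have
$$\mathcal L(\hat\pi)\lesssim\sqrt{\frac{\ell_N}{C_*T}}+\frac{\ell_{DS}}{C_*T}.$$

*Proof.* Use (1). For the last claim, take $\gamma=C_*$ in $W$. ∎

Polynomial decay, $p_t(\pi^*)\ge\bar c\,t^{-\alpha}$, is covered by $C_*=\bar c\,T^{-\alpha}$.

For a direct comparison with Jin et al., take finite $K$, Level 2 information and a proper learner. Our bound is then
$$\mathcal L(\hat\pi)\lesssim\sqrt{\ell_N}\,V(\pi^*)+\frac{d_N\log K\,\log^2T}T.$$
The factor $\log K$ no longer multiplies the overlap term. The gain concerns $\log K\gg\log^3T$. For small $K$, our powers of $\log T$ can be worse than theirs.

### 5.3 Minimax lower bounds

**Theorem 5.3.** Let $\Pi$ be any class, and suppose that some action $\bot$ is used by no policy in $\Pi$. Fix a level and one of two conditions:

(a) $\mathbb E\,V(\pi^*)^2\le v^2$, where $v\ge\sqrt{2/T}$;

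(b) $p_t(\pi^*)\ge C_*$ almost surely for all $t$, where $0<C_*\le1/2$.

Let $\mathfrak R$ be the minimax value of $\mathbb E\mathcal L(\hat\pi)$ over all instances satisfying the condition, with improper learners allowed. Let $r$ be the corresponding entry of Table 1, capped at 1. Then
$$r\lesssim\mathfrak R\lesssim r\log^2T.$$
The lower bound holds already for batched instances.

*Proof.* The upper bound is Corollary 5.2 with $\delta=1/T$, together with Jensen's inequality.

For the lower bound, put $C=Tv^2$ under (a) and $C=1/C_*$ under (b), so that $C\ge2$. If a dimension is infinite, use arbitrarily large finite $d$ below.

*The Natarajan term.* This part is the standard argument of Zhan et al. (2021) and Jin et al. (2022). Let $P_X$ be uniform on $d=d_N$ shattered contexts $x_i$, with witness actions $a_i$ and $b_i$. Give both actions propensity $1/C$, and give the rest to $\bot$. Rewards are Bernoulli with
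$$\mu(x_i,a_i)=\tfrac12+\theta_i\epsilon,\qquad\mu(x_i,b_i)=\tfrac12,\qquad\epsilon=\tfrac14\min\big(1,\sqrt{dC/T}\big),$$
where the $\theta_i$ are independent uniform signs. All other rewards are zero.

The behavior policy does not depend on $\theta$. Flipping one sign changes the law of the data by at most $16\epsilon^2T/(dC)\le1$ in Kullback–Leibler divergence. By Pinsker's inequality, any learner misses the best action at each $x_i$ with probability at least $1/7$. Thus $\mathfrak R\ge\epsilon/7$ at every level.

This settles the theorem when $d_{DS}=1$, so assume $d=d_{DS}\ge2$.

*The DS terms.* Draw $h$ uniformly from a pseudo-cube on contexts $x_1,\dots,x_d$, and let $Y=\mathbf 1\{A=h(X)\}$. Put mass $q/(d-1)$ on each of $x_2,\dots,x_d$, and the rest on $x_1$.

The behavior policy plays $h(x_1)$ at $x_1$. At each other $x_i$, it plays $h(x_i)$ with probability $\gamma$ and $\bot$ otherwise. An optimal policy agrees with $h$, has value 1, and satisfies
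$$p_t(\pi^*)\ge\gamma,\qquad T\,\mathbb E\,V(\pi^*)^2\le1+q/\gamma.$$

Suppose that $Tq\gamma\le(d-1)/2$, and fix $i\ge2$. With probability at least $1/2$, independently of $h$, the action $h(x_i)$ is never played at $x_i$. On that event, Level 1 information depends on $h$ only through its other coordinates. Given those coordinates, $h(x_i)$ is uniform on at least two values. The learner therefore errs at $x_i$ with probability at least $1/4$, and
$$\mathbb E\mathcal L(\hat\pi)\ge q/4.$$
When $\gamma=1$, the logged actions determine the propensity vectors, so this also holds at Level 2.

It remains to choose the parameters.

- At Level 2, take $\gamma=1$ and $q=\min\{1,(d-1)/(2T)\}$.
- At Level 1 under (b), take $\gamma=C_*$ and $q=\min\{1,(d-1)/(2C_*T)\}$.
- At Level 1 under (a), take $q=\min\{1,\sqrt{(C-1)(d-1)/(2T)}\}$ and $\gamma=q/(C-1)$. Then $q\gtrsim\min(1,\sqrt d\,v)$.

Each choice satisfies the required overlap condition and $Tq\gamma\le(d-1)/2$. The larger of the Natarajan and DS lower bounds is at least half their sum. ∎

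## 6 Discussion

*What a log should retain.* With few actions, the three levels in Table 1 differ only by logarithmic factors. With many, they can differ without bound. For the class of Brukhim et al. (2022), supplemented by an unused action, and fixed $C_*\le1/2$, the rate is $T^{-1/2}$ up to logarithms at Level 3. At Levels 1 and 2 it does not tend to zero. The Level 3 rule succeeds by consulting the stored behavior policies at new contexts.

*Uniform confidence and learning.* The guarantee of Jin et al. is derived from an inequality that holds over the whole class. Proposition 3.2 and Theorem 5.1 separate the two. Adaptivity can destroy the inequality while the guarantee survives, even for proper learners.

*Limitations.* The results are statistical, and the algorithm enumerates a number of candidates that is exponential in the dimensions. We have not determined the sharp powers of $\log T$. For proper learning, we proved the term $d_G/T$ necessary for some classes, not for each one.

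## Appendix A: Proof of Lemma 3.3

The proof combines the density bound of Pabbaraju (2026), which rests on the spanning lemma of Hanneke et al. (2026), with one-inclusion prediction (Haussler et al., 1994) and compression by voting (David et al., 2016). The use of lists follows Brukhim et al. (2022).

Suppose first that the admissible patterns contain no pseudo-cube of dimension greater than $d$, where $d\ge1$. We show that $k_S\lesssim d\log T$ is possible.

*Counting lines.* Let $H$ be a finite set of admissible patterns on $m>d$ contexts, and let $H_{-i}$ be its projection with coordinate $i$ deleted. A *line* in direction $i$ is a class of patterns that agree outside $i$. We claim that
$$\sum_{i=1}^m|H_{-i}|\ge(m-d)|H|.\tag{7}$$

Take a set $J$ of more than $d$ coordinates. Every real function on the projection $H_J$ is a sum of functions that each ignore a coordinate of $J$. Otherwise some nonzero function would be orthogonal to all of these. It would sum to zero on every line, so its support would be a pseudo-cube of dimension $|J|$.

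By induction, $\mathbb R^H$ is spanned by functions of at most $d$ coordinates. Choose a basis among them. The basis functions that ignore coordinate $i$ are linearly independent functions on $H_{-i}$, so there are at most $|H_{-i}|$ of them. Each basis function ignores at least $m-d$ coordinates. Summing over $i$ proves (7).

*Prediction.* Fix any $m$ contexts. By (7) and Hall's theorem, every admissible pattern on them can be made the sole owner of at least $m-d$ of its $m$ lines. Hall's theorem applies to infinitely many patterns because each lies on finitely many lines.

Given labeled contexts and a new context $x$, the labels specify a line in direction $x$. Predict the action of its owner, or a default action if it has none. At an already labeled context, repeat the label.

On any admissible sequence, this predictor makes at most $d$ leave-one-out errors. Now train it on $4d-1$ i.i.d. draws from any distribution on an admissible sample. By symmetry, it errs on a fresh draw with probability at most $1/4$.

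*Voting.* Fix an admissible sample of at most $T$ pairs. By the finite minimax theorem, some distribution over training sequences has error probability at most $1/4$ at every pair of the sample. Draw $\lceil9\log T\rceil$ training sequences from it independently.

By Hoeffding's inequality and a union bound, with positive probability a strict majority of the resulting predictors is correct at every pair. Let $\rho_S$ cut its input into blocks of length $4d-1$ and take the plurality vote. On other inputs, define it arbitrarily. This gives $k_S\lesssim d\log T$.

*The two cases.* For $S\equiv\mathcal A$, take $d=d_{DS}$.

For $|S(x)|\le T^3$, take $d=\lceil7d_N\log_2T\rceil$. If $d\ge T$, store the whole sample. Otherwise, a pseudo-cube of dimension greater than $d$ would project to one of dimension $d+1\le T$. That pseudo-cube has at least $2^{d+1}$ patterns, since from any one pattern we can change exactly any chosen subset of coordinates. But (F1) allows at most $T^{7d_N}\le2^d$ patterns, a contradiction. ∎
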